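# A LOWER BOUND FOR HIGH-ACCURACY SAMPLING FROM A CONVEX BODY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that sampling one point from a convex body in $\mathbb R^n$ with total variation error $\varepsilon$ requires $n^2\log(1/\varepsilon)$ membership queries, up to a power of $\log(n\log(1/\varepsilon))$. The bound concerns the maximum number of queries, not its expectation. It holds for large $n$ and $(\log n)^{111}\le\log(1/\varepsilon)\le\exp(n^{1/111})$, even if the body is centrally symmetric and already rounded. For rounded bodies and $\log(1/\varepsilon)\ge n$, the random walk of Lovász and Simonovits attains it up to a factor of the same kind.

The proof has two main tools: an analytic continuation argument for decision trees, and a bound on the number of well-separated points of large norm that membership queries can find in a random polytope.

## 0. Introduction.

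### a. Old and new results.

Dyer, Frieze and Kannan (1991) showed that a nearly uniform point of a convex body can be generated in polynomial time. Lovász and Simonovits (1993) [LS] gave a sampling algorithm whose cost is polynomial in the dimension $n$ and in the *logarithm* of the inverse error $1/\varepsilon$. Later work reduced the power of $n$. The cost of a sample in isotropic position, given a warm start, is now about $n^2$; see Kannan, Lovász and Simonovits (1997), Klartag (2023), and Kook, Vempala and Zhang (2024).

A random walk pays its relaxation time again for every further digit of accuracy. It is not clear that an arbitrary algorithm must do so. It might learn the body roughly and then correct the remaining error at a few queries per digit, for a total of $\mathrm{poly}(n)+O(\log(1/\varepsilon))$. We prove that this is impossible, and we determine the price of a digit.

Let $B$ be the unit ball. We call a convex body $K$ *$m$-round* if

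(R1) $\mathrm{vol}(K\cap B)>\frac23\mathrm{vol}(B)$;

(R2) a uniform point $X$ of $K$ satisfies $\mathbf E(X\cdot u)^2\le m^2/n$ for every unit vector $u$.

This is a directional form of the approximate sandwiching in [LS], and it implies their conditions with ratio $2m$. Every convex body has an $O(\sqrt{\log n})$-round affine image. This follows from the mean-norm estimate of Bizeul and Klartag (2025) combined with a bound of Letwin (2026); see Bizeul (2026), Theorem 1.4.

In the following list, a star hides a power of $\Lambda=\log(n\log(1/\varepsilon))$.

| | bodies | membership queries |
|---|---|---|
| [LS], Theorem 3.7 | $m$-round | $O^*(m^2n^3\log^2(1/\varepsilon)(n+\log(1/\varepsilon)))$ |
| Theorem 4.3 | $m$-round, $1\le m\le n$ | $O^*(m^2n^2(n+\log(1/\varepsilon)))$ |
| Goyal, Rademacher, Vempala (2015) | general | $\Omega(n)$ |
| Vempala (2026) | general | $\Omega(n^2/\log^2n)$ |
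| Corollary 4.2 | $12$-round, symmetric | $\Omega^*(n^2\log(1/\varepsilon))$ |

The last line is our main result. It holds for large $n$ and $(\log n)^{111}\le\log(1/\varepsilon)\le\exp(n^{1/111})$. For example, a single point with error $e^{-n}$ costs $\Theta^*(n^3)$ queries in a $12$-round body. The second line is the walk of [LS], analyzed with Klartag's isoperimetric inequality; it does not include the cost of rounding.

The two earlier lower bounds hold at constant error and do not grow as $\varepsilon\to0$. Liu, Peng, Stepin and Tang (2026) prove a nearly cubic bound for a different task, isotropic rounding. Dependence on $\varepsilon$ has been studied for noisy gradient oracles by Chen, Chewi, Daskalakis and Rakhlin (2026), and for Gaussian targets by Zhou and Suzuki (2026). We know of no earlier superquadratic bound for one sample from a convex body.

Our bodies have many optional constraints, each switched on by one bit. If the bits receive an *imaginary* bias of order about $n^{-1/2}$, the expected volume vanishes, and the mean of a suitable test function behaves as if it had a pole. On the other hand, the output of an algorithm that reads $T$ bits is a polynomial of size $\exp(O^*(T/n))$ there. This forces an error of at least $\exp(-O^*(T/n))$ (Section 1). The link between fast simulation and analyticity comes from the work of Nacu and Peres (2005) on Bernoulli factories.

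To gain a second factor of $n$, we make the bits hard to read except from points of large norm in a random polytope. Each new such point costs about $n^2$ queries (Section 2) and gives access to about $n$ bits (Section 3). Here we use the product partitions of Rademacher and Vempala (2008) and Vempala (2026). Polytopes with many Gaussian facets also appear in Liu et al. The averaging over a noisy guess is borrowed from PAC-Bayesian margin bounds (Langford and Shawe-Taylor 2002). Section 4 combines these parts.

We have not tried to keep the powers of the logarithms small.

### b. The model.

An algorithm may ask whether $x\in K$ for any real points $x$, chosen adaptively. Randomness and computation are free. It *uses $Q$ queries* if it never asks more than $Q$. Its *error* on $K$ is the total variation distance between its output and the uniform distribution on $K$. We make no claim about separation oracles.

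### Notation and preliminaries.

Logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line. Limits refer to $n\to\infty$, and $n$ is assumed large. In Sections 2, 3 and 4.a we assume

$$Q\ge n^2,\qquad L=\log Q,\qquad L^{110}\le n, \tag{0.1}$$

and we put

$$d=\lfloor n/4\rfloor,\quad h=L^3,\quad M=d/h^7,\quad S=\lceil Qh^{34}/d^2\rceil,\quad T=\lceil LSM\rceil .$$

Then $d\ge h^{36}$, $S\le Q$ and $T\le Q^2$. We write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$, and $\bar\Phi$ for the one-dimensional Gaussian tail.

We need two classical facts. The first is Gaussian hypercontractivity (Nelson 1973): if $f_\ell$ is the Hermite component of degree $\ell$ of a complex-valued $f\in L^2$, then

$$\|f_\ell\|_2\le k^{\ell/2}\|f\|_{1+1/k}\quad(k\ge1),\qquad \|f_\ell\|_p\le p^{\ell/2}\|f_\ell\|_2\quad(p\ge2). \tag{0.2}$$

The second is the two-constants theorem. In the upper half-disc, the diameter has harmonic measure greater than $1/3$ at $i/2$, which gives the following.

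**0.1. Lemma.** *Let $g$ be a polynomial with $|g|\le A$ on the unit disc and $|g|\le\varepsilon A$ on $[-1,1]$, where $\varepsilon\le1$. Then $|g(i/2)|\le\varepsilon^{1/3}A$.* ∎

## 1. Decision trees and analytic continuation.

### a. Sets with optional constraints.

Let $(\Omega,\mu)$ be a finite measure space, and let $J$ be a finite set with signs $\sigma_j=\pm1$. Every $\omega\in\Omega$ has a set $I(\omega)\subseteq J$ of constraints that it violates. For $b\in\{0,1\}^J$ put

$$\Omega_b=\{\omega:\ b_j=0\text{ for all }j\in I(\omega)\}.$$

Given $0<w<1/2$ and $\eta>0$, let $\nu$ be the probability measure proportional to $(1-w)^{|I(\omega)|}\mu$. Put

$$\xi(\omega)=\eta\sum_{j\in I(\omega)}\sigma_j,\qquad f=\max\{-1,\min\{\xi,1\}\}.$$

All these data, and an integer $T\ge1$, depend on $n$. We assume:

(H1) $\eta/w\to0$ and $\eta^2\max_\omega|I(\omega)|\to0$.

(H2) $\mathbf E_\nu e^{\theta\xi}\to(\sinh\theta)/\theta$ for every real $\theta$.

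(H3) $\mathbf E\,R^{|I(\omega)\cap I(\omega')|}\to1$, where $R=(T/\eta)^9$ and $\omega,\omega'$ are independent with law $\nu$.

### b. The error of a shallow tree.

**1.1. Theorem.** *Assume (H1)–(H3). Let $p(b)$ be the expected output of a randomized decision tree that reads at most $T$ bits of $b$ and outputs a number in $[-1,1]$. Suppose that*

$$\Big|\int_{\Omega_b}(p(b)-f)\,d\mu\Big|\le\varepsilon\,\mu(\Omega_b)\quad\text{for every }b. \tag{1.1}$$

*Then, for large $n$, we have $\varepsilon\ge e^{-C\kappa}$, where $\kappa=1+\eta^2T/w$.*

**Proof.** For $u\in\mathbb C^J$ put $q_j=(1-w)(1+\eta u_j)$ and

$$P(u)=\sum_b p(b)\prod_{b_j=0}q_j\prod_{b_j=1}(1-q_j).$$

Let $P_I(u)$ be the same sum with $q_j$ replaced by $1$ for $j\in I$. We work in the sets

$$D_r=\{u:\ u_j=\theta\sigma_j+\zeta_j,\ |\theta|\le r,\ |\zeta_j|\le r\eta\}.$$

On $D_{15}$ we have $\mathrm{Re}\,q_j\ge1/4$ and $\mathrm{Re}(1-q_j)\ge w/2$, so $|q_j|+|1-q_j|\le1+C\eta^2/w$. Summing over the leaves of a tree gives

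$$|P(u)|,\ |P_I(u)|\le(1+C\eta^2/w)^T\le e^{C\kappa}. \tag{1.2}$$

By (H1), uniformly on $D_{15}$,

$$e_u(\omega):=\prod_{j\in I(\omega)}(1+\eta u_j)=(1+o(1))\,e^{\theta\xi(\omega)}. \tag{1.3}$$

In particular $\mathbf E_\nu|e_u|^2\le C$, by (H2). Define

$$Z(u)=\mathbf E_\nu e_u,\qquad Z_f(u)=\mathbf E_\nu fe_u,\qquad G(u)=\mathbf E_\nu\big[e_u\,(P_{I(\omega)}(u)-f)\big].$$

Suppose that $\varepsilon<e^{-C_0\kappa}$ for a sufficiently large constant $C_0$.

**Claim 1.** *$|G|\le1/4$ on $D_5$.*

If $u\in D_{15}$ is real, average (1.1) over independent bits with $\mathrm{Prob}(b_j=0)=q_j$. For fixed $\omega$, the event $\omega\in\Omega_b$ has probability $(1-w)^{|I(\omega)|}e_u(\omega)$, and the mean of $p(b)$ given this event is $P_{I(\omega)}(u)$. Hence $|G(u)|\le\varepsilon Z(u)\le C\varepsilon$. On all of $D_{15}$ we have $|G|\le e^{C\kappa}$ by (1.2).

For $u\in D_5$ and $|t|\le1$, the point $\mathrm{Re}\,u+2t\,\mathrm{Im}\,u$ lies in $D_{15}$. Lemma 0.1 in the variable $t$ gives $|G(u)|\le\varepsilon^{1/3}e^{C\kappa}\le1/4$.

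We next replace $P_I$ by $P$. Let $H(r)=1+\max_{D_r}|P|$.

**Claim 2.** *There is an $r\in[4,5]$ such that $|G-(ZP-Z_f)|=o(H(r))$ uniformly on $D_r$.*

By (1.2), $\log H(5)\le\ell$ for some integer $1\le\ell\le CT$. So some $r\in[4,5-1/\ell]$ satisfies $H(r+1/\ell)\le eH(r)$. If $u\in D_r$ and each $q_j$ is moved by at most $\alpha=\eta^2/(2\ell)$, we stay in $D_{r+1/\ell}$.

Let $\partial_U$ be the mixed derivative in the variables $q_j$, $j\in U$. Since $P$ is multilinear, Parseval's identity on a torus of radius $\alpha$ gives

$$\sum_U\alpha^{2|U|}|\partial_UP(u)|^2\le e^2H(r)^2 .$$

Taylor's formula gives

$$G-(ZP-Z_f)=\sum_{U\ne\emptyset}\partial_UP\cdot\prod_{j\in U}(1-q_j)\cdot\mathbf E_\nu\big[e_u\mathbf 1_{U\subseteq I(\omega)}\big].$$

Here $|1-q_j|\le1$. By Cauchy–Schwarz, the squared modulus of this sum is at most

$$e^2H(r)^2\;\mathbf E\Big[|e_u(\omega)e_u(\omega')|\big((1+\alpha^{-2})^{|I(\omega)\cap I(\omega')|}-1\big)\Big].$$

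We have $(1+\alpha^{-2})^2\le R$, and $(x-1)^2\le x^2-1$ for $x\ge1$. So a second use of Cauchy–Schwarz bounds the expectation by $C(\mathbf E R^{|I(\omega)\cap I(\omega')|}-1)^{1/2}$. This tends to $0$ by (H3), which proves the claim.

The two claims give

$$|ZP-Z_f|\le\tfrac14+o(H(r))\quad\text{on }D_r. \tag{1.4}$$

By (H2), $\xi$ converges in distribution to the uniform law on $[-1,1]$, with bounded exponential moments. So by (1.3), uniformly on $D_5$,

$$Z(u)=\frac{\sinh\theta}{\theta}+o(1),\qquad Z_f(u)=\frac12\int_{-1}^1ye^{\theta y}\,dy+o(1).$$

By the maximum principle, $|P|$ attains its maximum over $D_r$ at a point with $|\theta|=r$. Since $\sinh\theta$ has no zero with $4\le|\theta|\le5$, inequality (1.4) at this point shows that $H(r)=O(1)$.

Now take $\theta=i\pi$ and $\zeta=0$. There $ZP\to0$ and $|Z_f|\to1/\pi>1/4$, which contradicts (1.4). ∎

## 2. Deep points of a random polytope.

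### a. A perturbation lemma.

For $v\in\mathbb C^d$ and $a\in\mathbb R^d$ let $E_v(a)=\exp(v\cdot a-v\cdot v/2)$, where the dot product is bilinear. Then $\int E_v\,d\gamma=1$ for every $v$. Let $g$ be a standard complex Gaussian vector, so that $\mathbf E|g_i|^2=1$.

The next lemma is a form of the familiar level-$\ell$ inequalities. Note that the noise in it may be much longer than $v$.

**2.1. Lemma.** *Let $k\ge1$, let $\varrho\le e^{2k}$ be a probability density with respect to $\gamma$, and put $F(v)=\int E_v\varrho\,d\gamma$. If $|v|^2\le k$, $p\ge2$, $t\in\mathbb C$ and $|t|\sqrt{pk}\le1/4$, then*

$$\big(\mathbf E|F(v+tg)-F(v)|^p\big)^{1/p}\le C|t|\sqrt{pk}\int|E_v|\varrho\,d\gamma .$$

**Proof.** Let $f=\varrho E_v$ and $v'=\mathrm{Re}\,v$. Then $|f|$ is a constant multiple of $\varrho E_{v'}$, and

$$\|\varrho E_{v'}\|_2\le e^{2k+k/2},\qquad \|\varrho E_{v'}\|_1\ge\Big(\int\varrho/E_{v'}\,d\gamma\Big)^{-1}\ge e^{-3k}.$$

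Hölder's inequality gives $\|f\|_{1+1/k}\le\|f\|_1(\|f\|_2/\|f\|_1)^{2/(k+1)}\le e^{11}\|f\|_1$. By (0.2), $\|f_\ell\|_2\le e^{11}k^{\ell/2}\|f\|_1$.

In terms of the orthonormal Hermite polynomials $H_\alpha$, we have $E_{tg}=\sum_\alpha t^{|\alpha|}g^\alpha H_\alpha/\sqrt{\alpha!}$. The monomials $g^\alpha/\sqrt{\alpha!}$ are also orthonormal. Hence

$$\int fE_{tg}\,d\gamma=F(v)+\sum_{\ell\ge1}\Pi_\ell(g),$$

where $\Pi_\ell$ has Hermite degree $\ell$ and $\|\Pi_\ell\|_2=|t|^\ell\|f_\ell\|_2$. By (0.2), the sum has $L^{2p}$ norm at most $C|t|\sqrt{pk}\,\|f\|_1$. The exponential series similarly gives $\|e^{-tg\cdot v}-1\|_{2p}\le C|t|\sqrt{pk}$. Since $F(v+tg)=e^{-tg\cdot v}\int fE_{tg}\,d\gamma$, the lemma follows by Cauchy–Schwarz. ∎

### b. Finding many deep points.

Let $N=\lfloor dh^{-3}e^{h^2/2}\rfloor$, let $a_1,\dots,a_N$ be independent with law $\gamma$, and put

$$A=\{x\in\mathbb R^d:\ |a_j\cdot x|\le h\text{ for all }j\}.$$

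A point $x\in A$ is *deep* if $1-h^{-2}\le|x|\le1$.

**2.2. Theorem.** *Assume (0.1), and let an algorithm use $Q$ membership queries to $A$. The probability that its queries include $S$ deep points at mutual distances at least $1/(2L^2)$ is at most $e^{-chSM}$.*

**Proof.** We may assume that the algorithm is deterministic. Put $k=d/h^{25}=M/h^{18}$. We construct a nonnegative random variable whose mean is very small, but which is not very small when the algorithm succeeds.

*The test function.* Let $s_0=h+3/h$ and

$$\psi(s)=e^{h(s-h)-5},\qquad \Delta(s)=\Big(\frac{\sin (h^3(s-s_0))}{h^3(s-s_0)}\Big)^2,\qquad \chi=(2h^{-4}-\Delta)\psi .$$

Then

$$\chi(s)-h^{-4}\psi(s)\ge\begin{cases}-1/e,&\text{if }h+2/h<s<h+4/h,\\ 0,&\text{otherwise.}\end{cases} \tag{2.1}$$

For a standard normal variable $X$ we have $\mathbf E\Delta(X+h)\ge ch^{-3}$. Therefore

$$\mathbf E\chi(X)=e^{-h^2/2-5}\big(2h^{-4}-\mathbf E\Delta(X+h)\big)\le-ch^{-3}e^{-h^2/2}. \tag{2.2}$$

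The Fejér kernel has the form $\Delta(s)=\int e^{i\tau(s-s_0)}d\lambda(\tau)$, where $\lambda$ is a probability measure on $[-2h^3,2h^3]$. For a real unit vector $x$,

$$\psi(a\cdot x)e^{i\tau a\cdot x}=c_\tau E_{(h+i\tau)x}(a),\qquad c_\tau=e^{(h+i\tau)^2/2-h^2-5}.$$

For arbitrary $z\in\mathbb C^d$ define

$$\chi_z=\mathrm{Re}\Big[2h^{-4}c_0E_{hz}-\int e^{-i\tau s_0}c_\tau E_{(h+i\tau)z}\,d\lambda(\tau)\Big].$$

Then $\chi_x(a)=\chi(a\cdot x)$ for real unit vectors $x$, and $\int\chi_z\,d\gamma$ does not depend on $z$.

Put $\beta=\exp(-h^2/2-L^2/128)$. For $\mathbf z=(z_1,\dots,z_S)$ let

$$W_{\mathbf z}=1+\sum_i\chi_{z_i}+2\beta\sum_{i<i'}\mathrm{Re}\,E_{h(z_i+z_{i'})/2}.$$

The Gaussian mean of $W_{\mathbf z}$ is $1-o(1)$. By (2.2) and $S\le e^L$, it is at most $1-cSh^{-3}e^{-h^2/2}$. Hence, for every $\mathbf z$,

$$\Big(\int W_{\mathbf z}\,d\gamma\Big)^N\le e^{-chSM}. \tag{2.3}$$

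**Claim 1.** *Let $x_1,\dots,x_S$ be unit vectors at mutual distances at least $1/(4L^2)$, and let $\varrho\le e^{2k}$ be a probability density. Put $z_i=x_i+M^{-1/2}g_i$, with independent standard complex Gaussian vectors $g_i$. With probability at least $1-S^2e^{-h^2}$,*

$$\int W_{\mathbf z}\varrho\,d\gamma\ge1-\frac12\int_{\{\max_i a\cdot x_i>h+2/h\}}\varrho\,d\gamma .$$

Apply Lemma 2.1 with $p=h^2$ to each exponential in $W_{\mathbf z}$. In every case $|v|^2\le5h^6\le k$ and $|t|\sqrt{pk}\le3h^{-5}$. By Minkowski's inequality, $\int(\chi_{z_i}-\chi_{x_i})\varrho\,d\gamma$ has $L^p$ norm at most $Ch^{-5}\int\psi(a\cdot x_i)\varrho\,d\gamma$. By Markov's inequality, its modulus is at most $h^{-4}\int\psi(a\cdot x_i)\varrho\,d\gamma$, except with probability $e^{-h^2}$. With the same exceptional probability, the integral of a given pair term is at least half its value without noise.

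Outside these exceptions, with $v_{ii'}=h(x_i+x_{i'})/2$,

$$\int W_{\mathbf z}\varrho\,d\gamma\ge\int\Big(1+\sum_i(\chi-h^{-4}\psi)(a\cdot x_i)+\beta\sum_{i<i'}E_{v_{ii'}}(a)\Big)\varrho\,d\gamma .$$

The separation gives $|v_{ii'}|^2/2\le h^2/2-L^2/128$. So $\beta E_{v_{ii'}}(a)\ge1$ whenever both $a\cdot x_i$ and $a\cdot x_{i'}$ exceed $h$. If exactly $\ell$ of the numbers $a\cdot x_i$ exceed $h+2/h$, then by (2.1) the bracket is at least $1-\ell/e+\binom\ell2$. This equals $1$ for $\ell=0$ and is always at least $1/2$. The claim follows.

*The martingale.* We answer a query $x$ by asking, for $j=1,2,\dots$ in turn, whether $a_j\cdot x>h$ and whether $a_j\cdot x<-h$. We stop at the first positive answer. There are at most $2NQ$ such *questions* in all. At any time, the answers say exactly that $a_j\in P_j$ for certain sets $P_j$. Given the answers, the $a_j$ are independent, and $a_j$ has the law $\gamma$ conditioned on $P_j$.

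Initially every index is *active*. With each question about an active $j$ we toss a coin that shows heads with probability $e^{-k}$. We *retire* $j$ if the coin shows heads or if the new set $P_j$ has measure less than $e^{-k}$. Questions about retired indices are still answered truthfully.

A question about an active $j$ has at most three *outcomes*: retirement, or one of the two answers without retirement. Given the past and any one outcome, $a_j$ has density at most $e^{2k}$ with respect to $\gamma$. For retirement, this holds because that outcome has probability at least $e^{-k}$.

Fix $\mathbf z$, and start with $Y_j=\int W_{\mathbf z}\,d\gamma$. After a question about an active $j$, let $Y_j$ be the conditional mean of $W_{\mathbf z}(a_j)$ given the past and the outcome. After retirement, $Y_j$ stays fixed. Only one factor changes at a time, so $\prod_jY_j$ is a martingale.

Stop this martingale before the first question that could make a factor negative, and call its final value $Y(\mathbf z)$. Let $\bar Y$ be the average of $Y(\mathbf z)$ over $z_i=M^{-1/2}g_i$. By (2.3),

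$$\bar Y\ge0,\qquad\mathbf E\bar Y\le e^{-chSM}. \tag{2.4}$$

**Claim 2.** *With probability at least $1-2e^{-kSM/2}$, at most $3SM$ indices are retired.*

There are at most $(2N+1)^Q\le e^{h^2Q}\le e^{kSM}$ sequences of answers, and each has probability $\prod_j\gamma(P_j)$. So this product is at least $e^{-2kSM}$, except with probability $e^{-kSM}$. In that case at most $2SM$ of the sets $P_j$ have measure below $e^{-k}$. The probability of more than $SM$ heads is at most $(2NQe^{-k})^{SM}\le e^{-kSM/2}$. This proves the claim.

Now fix a run, including the coin tosses, in which the algorithm succeeds and at most $3SM$ indices are retired. Normalize the $S$ deep points to unit vectors $x_i$. Their mutual distances are at least $1/(4L^2)$, and every final set $P_j$ lies in $\{a:\max_ia\cdot x_i\le h+2/h\}$.

Apply Claim 1 to the densities of all possible outcomes along this run; there are at most $6NQ$ of them. Since $6NQS^2e^{-h^2}\le1/2$, the following holds with probability at least $1/2$ over $z_i=x_i+M^{-1/2}g_i$. The martingale is never stopped, the active indices end with $Y_j\ge1$, and the retired ones end with $Y_j\ge1/2$. In particular $Y(\mathbf z)\ge2^{-3SM}$.

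The density of this law of $\mathbf z$ with respect to the unshifted law has second moment $e^{2SM}$. By Cauchy–Schwarz, the same set of $\mathbf z$ has unshifted probability at least $e^{-2SM}/4$. So $\bar Y\ge e^{-5SM}$ on this run. The theorem follows from (2.4), Markov's inequality and Claim 2. ∎

## 3. A family of convex bodies.

### a. The construction.

Put

$$w=L^{-3},\qquad \eta=\frac1{L\sqrt M},\qquad s=\frac L{\sqrt M},\qquad \delta=\frac1{L\sqrt d}.$$

Write a point of $\mathbb R^n$ as $\omega=(x,z_+,z_-,x')$. The first three blocks have dimension $d$, and the last has dimension $d'=n-3d$. Let $t_\pm=(|z_\pm|-1)/\delta$, and let $\mu$ be the uniform probability measure on

$$\Omega^0=\{\omega:\ |\omega|\le3,\ |x|\le1,\ t_+\le1,\ t_-\le1,\ t_++t_-\le0\}.$$

Choose a set $J$ of even size with $2|J|\bar\Phi(L+1/L)=(1+o(1))M$, so that $|J|=\exp(L^2/2+O(L))$. Give half of its elements the sign $+$ and the others the sign $-$. Let $a'_j$ $(j\in J)$ be independent with law $\gamma$, and independent of $A$. Define the even convex functions

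$$g_j(\omega)=L(|a'_j\cdot x|-L)-h^2L^2(1-|x|)+s\,t_{\sigma_j},$$

and put

$$I(\omega)=\{j:\ g_j(\omega)>1\},\qquad \Omega=\Big\{\omega\in\Omega^0:\ x\in A,\ \sum_j\max\{g_j(\omega),0\}\le LM\Big\}.$$

The set $\Omega_b$ is obtained from $\Omega$ by imposing $g_j\le1$ whenever $b_j=1$. It is a centrally symmetric convex body. On $\Omega$ we have $|I(\omega)|\le LM$, so (H1) holds.

**3.1. Lemma.** *With probability $1-o(1)$, all the bodies $2\Omega_b$ are $12$-round.*

**Proof.** A fixed point of $\frac12B$ lies in $\Omega^0$. It satisfies $x\in A$ and $g_j\le0$ for all $j$, except with probability at most $2N\bar\Phi(2h)+2|J|\bar\Phi(2L)=o(1)$. So (R1) holds for all $b$ at once, by Markov's inequality.

For a uniform point of $\Omega_b$, the vector $u=(x,z_+,z_-)$ has density proportional to $(9-|u|^2)^{d'/2}$ on a convex set. The Hessian of minus its logarithm is at least $d'/9$ times the identity. By the inequality of Brascamp and Lieb (1976), $u$ has variance at most $9/d'$ in every direction. Given $u$, the block $x'$ is uniform in a centered ball of radius at most $3$. So it is uncorrelated with $u$ and obeys the same bound. Since $d'\ge n/4$, condition (R2) holds for $2\Omega_b$ with $m^2=144$. ∎

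### b. Verifying the hypotheses.

**3.2. Lemma.** *The limit in (H2), for each fixed $\theta$, and the limit in (H3) hold in probability.*

**Proof.** For $\omega\in\Omega^0$ let $X_\theta(\omega)=\mathbf 1_{x\in A}(1-w)^{|I(\omega)|}e^{\theta\xi(\omega)}$, and let $V_\theta=\int_\Omega X_\theta\,d\mu$. Then $\mathbf E_\nu e^{\theta\xi}=V_\theta/V_0$. In the rest of this proof, $\mathbf E$ refers to the Gaussian vectors, and constants may depend on $\theta$.

**Claim 1.** $\displaystyle\int_{\Omega^0}\mathbf EX_\theta\,d\mu=(1+o(1))\frac{\sinh\theta}\theta\int_{\Omega^0}\mathbf EX_0\,d\mu$.

Put $r=|x|$ and $t_\pm=\pm y-v$, so that $v\ge0$ and $|y|\le1+v$. Under $\mu$, the density of $(r,y,v)$ is proportional to

$$D(r,y,v)=r^{d-1}\big((1-\delta v)^2-\delta^2y^2\big)^{d-1}\big(9-r^2-2(1-\delta v)^2-2\delta^2y^2\big)^{d'/2}.$$

We have $D(r,y,v)\le D(r,0,v)$, and the ratio of the two is $1-o(1)$ for $v\le1$. Differentiation gives

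$$\partial_r\log D\ge d/2,\qquad \partial_v\log D(r,0,v)\le-\sqrt d/L. \tag{3.1}$$

If $t_{\sigma_j}=t$, the probability that $g_j>1$ is $\lambda(r,t)/|J|$, where

$$\lambda(r,t)=2|J|\,\bar\Phi\Big(\frac Lr+\frac{1+h^2L^2(1-r)-st}{Lr}\Big)\le2M .$$

Let $\lambda_\pm=\lambda(r,t_\pm)$, and let $\ell(r)=(1-2\bar\Phi(h/r))^N\ge e^{-d/h^4}$ be the probability that $x\in A$. Since $\eta^2M\to0$ and $M^2/|J|\to0$, independence gives

$$\mathbf EX_\theta=\ell(r)\exp\Big(-w\frac{\lambda_++\lambda_-}2+(1-w)\theta\eta\frac{\lambda_+-\lambda_-}2+o(1)\Big). \tag{3.2}$$

In particular $|\log\mathbf EX_\theta|\le2d/h^4$ everywhere. By (3.1), the region $r<1-h^{-3}$ has measure at most $e^{-d/(2h^3)}$, so it is negligible.

Fix $r\ge1-h^{-3}$. The function $\lambda(r,t)$ is increasing and convex in $t\le1$. For $-3\le t\le1$, the argument of $\bar\Phi$ is $L+(1+o(1))/L$. So there

$$\partial_t\lambda=(1+o(1))sM,\qquad\partial_t^2\lambda=O(s^2M).$$

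Note that $\eta sM=1$ and $ws^2M=1/L$. Put $H(v)=\ell(r)D(r,0,v)e^{-w\lambda(r,-v)}$. From (3.2) we get

$$D\cdot\mathbf EX_\theta=(1+o(1))H(v)e^{\theta y}\quad(v\le1),\qquad D\cdot\mathbf EX_\theta\le CH(v)e^{2|\theta|(1+v)}\quad(\text{all }v).$$

By (3.1), $(\log H)'\le-\sqrt d/L+2wsM\le-\sqrt d/(2L)$. So the integral over $(y,v)$ comes from $v=o(1)$, and it equals $(1+o(1))\int H\,dv\int_{-1}^1e^{\theta y}dy$. This is uniform in $r$, and the claim follows.

**Claim 2.** $\displaystyle\mathbf EV_\theta=(1-o(1))\int_{\Omega^0}\mathbf EX_\theta\,d\mu$.

Fix $\omega\in\Omega^0$. For $u\ge0$ we have $\mathrm{Prob}(g_j>u)\le Ce^{-u}M/|J|$. Taking the exponential moment of $\frac12\sum_j\max\{g_j,0\}$ gives

$$\mathbf E\big[X_\theta\mathbf 1_{\omega\notin\Omega}\big]\le\ell(r)e^{-LM/2+O(M)}.$$

On the other hand $\mathbf EX_\theta\ge\ell(r)e^{-O(M)}$ by (3.2). This proves the claim.

**Claim 3.** $\displaystyle\mathbf E\int_\Omega\int_\Omega X_\theta(\omega)X_\theta(\omega')R^{|I(\omega)\cap I(\omega')|}\,d\mu\,d\mu\le(1+o(1))(\mathbf EV_\theta)^2$.

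Here $R\le Q^{27}$. Consider first the pairs for which the angle between the two $x$-blocks has cosine outside $[-\frac12,\frac12]$. They have measure at most $2e^{-d/8}$. On $\Omega\times\Omega$ the integrand is at most $e^{O(L^2M)}=e^{o(d)}$, while $\mathbf EV_\theta=e^{-o(d)}$. So these pairs are negligible.

For any other pair, the sum and the difference of the two unit directions have squared length at most $3$. So a given $j$ lies in $I(\omega)\cap I(\omega')$ with probability at most $4e^{-2L^2/3}$. Likewise, a given slab of $A$ excludes both points with probability at most $4e^{-2h^2/3}$. Multiplying over the independent constraints, we see that the mean of the integrand is $\mathbf EX_\theta(\omega)\,\mathbf EX_\theta(\omega')$ times

$$1+O\big(R|J|e^{-2L^2/3}+M^2/|J|+Ne^{-2h^2/3}\big)=1+o(1).$$

Integrate over all such pairs in $\Omega^0\times\Omega^0$ and use Claim 2. This proves Claim 3.

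Since $R\ge1$, Claim 3 and Chebyshev's inequality show that $V_\theta/\mathbf EV_\theta\to1$ in probability. With Claims 1 and 2, this gives (H2). For $\theta=0$, the double integral minus $V_0^2$ is nonnegative and has mean $o((\mathbf EV_0)^2)$. This gives (H3). ∎

### c. The number of bits read.

A query $\omega$ *touches* $j$ if $\omega\in\Omega^0$, $x\in A$ and $g_j(\omega)>0$. Given $A$, whether $\omega\in\Omega_b$ is determined by the vectors $a'_j$ and the bits $b_j$ of the indices that it touches.

**3.3. Lemma.** *Let $b$ be uniformly random, and let an algorithm use $Q$ membership queries to $\Omega_b$. Over all the random choices, the probability that it touches more than $T$ indices is at most $e^{-3T}$.*

**Proof.** We ignore queries outside $\Omega^0$, and we call a query deep if its $x$-block is deep. To a deep query assign the set $\{a:|a\cdot x|>L-1/L\}$. To any other query assign the set $\{a:|a\cdot x|>2L-1\}$. Let $U_i$ be the union of the sets assigned to the first $i$ queries. By the definition of $g_j$, if one of these queries touches $j$, then $a'_j\in U_i$.

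If everything except $A$ is fixed, the run is an algorithm that uses $Q$ queries to $A$. So by Theorem 2.2, except with probability $e^{-chSM}$, all the deep $x$-blocks lie within distance $1/(2L^2)$ of at most $S$ of them. In that case

$$\gamma(U_Q)\le2S\bar\Phi(L-2/L)+2Q\bar\Phi(2L)+2Q\bar\Phi(2L-1)\le p:=CSM/|J| .$$

Now fix everything except the $a'_j$. At step $i$, reveal those $a'_j$ that lie in $U_i$. What has been revealed determines $U_{i+1}$. The other vectors are independent, with the law $\gamma$ conditioned on the complement of $U_i$. Stop before $\gamma(U_i)$ exceeds $p$.

Give $j$ the value $1$ if $a'_j\in U_i$, and the value $(p-\gamma(U_i))/(1-\gamma(U_i))$ otherwise. For any fixed $T$ indices, the product of their values is a nonnegative martingale that starts at $p^T$. So the probability that at least $T$ vectors are revealed before we stop is at most

$$\binom{|J|}Tp^T\le(C/L)^T .$$

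Finally, $e^{-chSM}+(C/L)^T\le e^{-3T}$. ∎

## 4. The cost of sampling.

### a. The lower bound.

**4.1. Theorem.** *There is an $n_0$ such that the following holds whenever $n\ge n_0$, $Q\ge n^2$ and $(\log Q)^{110}\le n$. Every algorithm that uses $Q$ membership queries has error at least*

$$\exp\big(-Q(\log Q)^{110}/n^2\big)$$

*on some centrally symmetric $12$-round body $K\subseteq6B$ in $\mathbb R^n$.*

**Proof.** Suppose that there are counterexamples with $n\to\infty$. After rescaling, we regard each as an algorithm for the bodies $\Omega_b$.

By Lemma 3.3 and Markov's inequality, with probability at least $1-e^{-T}$ the Gaussian vectors have the following property: given them, more than $T$ indices are touched with probability at most $e^{-2T}$. For each $n$, fix vectors that have this property and satisfy the conclusion of Lemma 3.1. By Lemma 3.2 and a diagonal argument, we can also arrange that (H3) holds and that (H2) holds for all rational $\theta$. By convexity, (H2) then holds for all real $\theta$. Let $\varepsilon$ be the largest error of the algorithm on the bodies $\Omega_b$.

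We turn the algorithm into a randomized decision tree on $b$. The tree answers each query by reading the bits of the indices touched. If this would take the total above $T$ bits, it gives up and outputs $0$. Otherwise it outputs the value of $f$ at the sampled point, with $f=0$ outside $\Omega$.

Fix the random choices of the algorithm. If the tree gives up on some $b$, then it gives up on at least a fraction $2^{-T}$ of all $b$. Hence, for *every* $b$, it gives up with probability at most $2^Te^{-2T}\le e^{-T}$. So (1.1) holds with $2\varepsilon+e^{-T}$ in place of $\varepsilon$.

Since $\eta^2T/w\le2L^2S$, Theorem 1.1 gives

$$2\varepsilon+e^{-T}\ge e^{-CL^2S}.$$

We have $T/(L^2S)\to\infty$ and $L^2S\le CQL^{104}/n^2$. Therefore $\varepsilon\ge\exp(-CQL^{104}/n^2)$, which is a contradiction for large $n$. ∎

**4.2. Corollary.** *Let $n$ be large, and let $(\log n)^{111}\le\log(1/\varepsilon)\le\exp(n^{1/111})$. Suppose that an algorithm uses $Q$ queries and has error at most $\varepsilon$ on all centrally symmetric $12$-round bodies. Then*

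$$Q>\frac{n^2\log(1/\varepsilon)}{(3\Lambda)^{110}},\qquad\Lambda=\log(n\log(1/\varepsilon)).$$

**Proof.** Let $Q_0$ be the integer part of the fraction. In the given range $Q_0\ge n^2$ and $(\log Q_0)^{110}\le(2\Lambda)^{110}\le n$. By Theorem 4.1, an algorithm that uses $Q_0$ queries has error greater than $\varepsilon$ on one of these bodies. ∎

**Remark.** An algorithm with no fixed bound on its queries can be stopped after $Q$ of them. So, in the range of Theorem 4.1, every *exact* sampler needs more than $Q$ queries with probability at least $\exp(-Q(\log Q)^{110}/n^2)$ on one of these bodies.

### b. A matching algorithm.

Let $\phi(v)=\min\{t\ge0:v\in tK\}$. The walk of [LS] stays put with probability $1/2$. Otherwise it proposes a uniform point $v'\in v+B$, and moves there with probability $\min\{1,e^{\phi(v)-\phi(v')}\}$. We run it on all of $\mathbb R^n$, starting from the uniform distribution on $B$. Its stationary distribution $\pi$ has density proportional to $e^{-\phi}$.

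We use two published results.

(i) (Klartag 2023.) Suppose that a log-concave probability measure $\pi$ has variance at most $\lambda$ in every direction. Then every set $U$ has boundary measure at least $c(\lambda\log n)^{-1/2}\min\{\pi(U),1-\pi(U)\}$.

(ii) ([LS], Corollary 1.5.) Suppose that a lazy chain has conductance $\Phi$ and initial distribution at most $M_0\pi$. Then after $t$ steps it is within $\sqrt{M_0}(1-\Phi^2/2)^t$ of $\pi$ in total variation.

**4.3. Theorem.** *Let $1\le m\le n$ and $\varepsilon\le1/3$. One can sample from any $m$-round body with error at most $\varepsilon$, using $O(m^2n^2\Lambda^3(n+\log(1/\varepsilon)))$ queries.*

**Proof.** Let $(v,s)$ have density proportional to $e^{-s}$ on $\{s\ge\phi(v)\}$. Then $v$ has law $\pi$, and $s-\phi(v)$ is an independent standard exponential variable. Also, $v/s$ is uniform in $K$ and independent of $s$, and $\mathbf Es^2=(n+1)(n+2)$. By (R2), $\pi$ has variance at most $6nm^2$ in every direction.

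Let $|u-u'|\le c/\sqrt n$ and $\phi(u')\le\phi(u)$. By (R1), the set $(u'+(B\cap K))\cap(u+B)$ has volume at least $\frac12\mathrm{vol}(B)$. On this set $\phi\le\phi(u')+1$. So the steps from $u$ and from $u'$ have total variation distance at most $1-1/(4e)$.

Given a cut, consider the points from which the walk crosses it with probability less than $1/(8e)$. By the previous paragraph, such points on opposite sides are at distance at least $c/\sqrt n$. Applying (i) to these two sets, as in the proof of Theorem 3.2 of [LS], gives $\Phi\ge c/(mn\sqrt{\log n})$.

Condition (R1) implies $\phi(v)\le3\sqrt n|v|$; see [LS], (3.9). Condition (R2) implies $\mathrm{vol}(K)\le2(2m)^n\mathrm{vol}(B)$. So we may take $M_0=e^{3\sqrt n}n!\,\mathrm{vol}(K)/\mathrm{vol}(B)\le e^{Cn\log n}$. By (ii), the walk is within $\varepsilon/4$ of $\pi$ after

$$t=\big\lceil Cm^2n^2\log n\,(n\log n+\log(1/\varepsilon))\big\rceil$$

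steps. We then compute an upper estimate $\hat\phi$ of $\phi(v_t)$, within $\varepsilon/4$, by bisection. We output $v_t/(\hat\phi+\tau)$, where $\tau$ is standard exponential. Using $\hat\phi$ in place of $\phi(v_t)$ adds at most $\varepsilon/4$ to the error.

It remains to count queries. A move can be decided exactly by testing whether $\phi(v')-\phi(v)\le\tau$ for a fresh exponential $\tau$. With $O(\log t)+2i$ queries, bisection gives both values of $\phi$ to within $2^{-i}$. Whatever the past, the test is then undecided with probability at most $4\cdot2^{-i}$. So the whole walk takes $O(t\log t)$ queries, except with probability $e^{-t}\le\varepsilon/4$; in that event we stop and output $0$. Since $\log t=O(\Lambda)$, the theorem follows. ∎

**4.4. Corollary.** *Let $n$ be large, $12\le m\le\log n$ and $n\le\log(1/\varepsilon)\le\exp(n^{1/111})$. The least $Q$ for which an algorithm using $Q$ queries has error at most $\varepsilon$ on all $m$-round bodies is $\Theta^*(n^2\log(1/\varepsilon))$. The same holds for centrally symmetric $m$-round bodies.* ∎
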